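# Better Tickets, and No Better: The Limits of Fair Hiring with LLM Rewrites

Claude

*Autonomous unpublished manuscript*

## Abstract

When applicants have unequal access to large language models, an employer can narrow the gap by rewriting every resume itself. Cohen, Hsieh, Hong and Shen proposed this ticket scheme and showed that it adds no false positives if the employer's LLM is dominated by that of the privileged applicants. With $n$ rewrites, the best worst-case disparity of such an LLM is about $1/(en)$. We determine how much of this disparity can be removed by any LLM, any prompts and any decision rule. For $d$ style features, the answer is a factor of $n^{-1/(d-1)}$. When the privileged LLM is uniform on a convex, downward-closed range of styles, we construct an employer LLM that gains this factor for every monotone scorer, without false positives. When the range is a simplex, we prove that no scheme gains more, even if it adaptively dictates the style of every rewrite. The bounds agree within an absolute constant for all $n\ge1$ and $d\ge2$, and their ratio tends to $1$ as $d\to\infty$, uniformly in $n$. The lower bound keeps its order for an employer who knows the population and only has to beat guessing by a constant. Finally, for every continuous positive style density on a range where the features compete, we find the exact asymptotic disparity of the best employer LLM.

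## 1 Introduction

An automated resume screener responds to presentation as well as to qualifications, and presentation can now be bought. Two applicants with the same record may be treated differently because one of them used a better language model. Cohen et al. (2025) model this as strategic classification with stochastic manipulations: an LLM keeps the fundamental features of a resume and redraws its style features. In their remedy, the employer draws $n$ further rewrites, or *tickets*, and accepts the candidate if any version passes.

The employer must decide which LLM issues the tickets. A weak one helps few candidates. A strong one may lift unqualified candidates over the threshold. Cohen et al. show that the threshold can be kept when the employer's LLM is stochastically dominated by the privileged group's LLM, and they suggest using the strongest such model. They leave open the effect of more prescriptive prompts, and of letting the threshold move.

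We study the best guarantee that these freedoms can buy. We measure a scheme by its worst-case disparity in true positive rates, over all populations and monotone scorers. Throughout, $d\ge2$ is the number of style features, $n\geq1$ is the number of employer rewrites, and
$$\gamma=\frac d{d-1},\qquad b_n=\frac{n^n}{(n+1)^{n+1}}\in\Big[\frac1{4n},\frac1{en}\Big].$$
An elementary calculation shows that the best dominated LLM has worst-case disparity $b_n$ (Section 5). We prove the following.

- **A better LLM.** Suppose the privileged styles are uniform on a convex, downward-closed range. An LLM that pushes a random style out to the edge of this range has disparity at most $C_d\,b_n n^{-1/(d-1)}$ and adds no false positives. Here $C_d\le4/e$ and $C_d\to1$ (Section 6).
- **A matching lower bound.** On the simplex, every scheme with the guarantees of the ticket scheme has disparity at least $c_d\,b_n n^{-1/(d-1)}$, where $c_d\ge1/9$ and $c_d\to1$. This allows arbitrary adaptive prompts. In particular, once $d\gg\log(n+1)$, the original scheme is optimal there up to a factor $1+o(1)$ (Section 7.1).
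- **Moving the threshold does not help.** There is a population on which every scheme that beats guessing by a constant has disparity of order at least $n^{-\gamma}$. The scheme may know the population, accept unqualified candidates and reject passing resumes (Section 7.2).
- **The best LLM for a given style distribution.** For general densities with competing features, the best employer LLM has disparity $(1+o(1))(\gamma\Omega/(en))^\gamma$, where $\Omega$ is an explicit integral over the edge of the range. Asymptotically, adaptive prompting improves on this by less than a factor of $6$ (Section 8).

## 2 Related Work

**Strategic Classification and Hiring.** Hardt et al. (2016) introduced strategic classification. Hu et al. (2019) and Milli et al. (2019) studied unequal abilities to manipulate. The closest work to ours is Cohen et al. (2025), from which we take the model, the ticket scheme and the formula for its acceptance probability. We know of no earlier published lower bound for general schemes in their model. Qian and Yu (2026) study optimal screening of AI-assisted applicants under costly manipulation, and Di Vece et al. (2026) study the effect of LLM rewriting on rankings.

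**Repeated Attempts.** Cohen, Lipton and Mansour (2020), Kannan et al. (2021) and Ling et al. (2026) analyze fairness under repeated tests. Dorner et al. (2025) analyze resampling against an imperfect verifier. Schaeffer et al. (2025) explain how exponential decay on each instance becomes polynomial decay over a population. Remark 2 below is a case of that effect.

**Geometry of Monotone Sets.** Lemma 6.2 adapts the classical derivation of the anisotropic isoperimetric inequality from the Brunn–Minkowski inequality (see Gardner, 2002). Hiding random monotone terms below a truncation level is the lower-bound method of Blum et al. (1998), developed further by Kunsch (2018). We calibrate a Poisson version of it so that it meets the upper bound. Bousquet (2012) uses monotonicity to estimate small probabilities.

Our exponent also appears in counts of Pareto maxima. Among $N$ uniform points of a simplex, about $\Gamma(1/d)N^{1-1/d}$ are maximal (see Chen et al., 2012). So discarding dominated tickets already suggests the exponent, with about $d$ times as many rewrites as we need. Theorem 4 has the form of Zador's (1982) quantization theorem. For uniform styles in two dimensions, its density is the one that Auger et al. (2009) found for the hypervolume indicator.

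## 3 Motivation: Two Competing Style Features

Suppose style consists of brevity $z_1$ and detail $z_2$. The privileged LLM cannot maximize both, and its output is uniform on the triangle $z_1,z_2\ge0$, $z_1+z_2\le1$. Consider a candidate who passes when $z_1\ge a_1$ and $z_2\ge a_2$, where $a_1,a_2\ge0$ and $a_1+a_2=1-t$. A privileged rewrite passes with probability $t^2$. If the unprivileged group has no LLM and the employer uses the privileged one, the disparity is $t^2(1-t^2)^n$.

A uniform style on the hypotenuse passes with probability $t$, so such tickets leave disparity $t^2(1-t)^n$. Keeping the disparity below $10^{-3}$ for all $t$ takes $368$ tickets of the first kind and $23$ of the second. Going beyond the hypotenuse is unsafe, because an unqualified candidate may pass in a style that no applicant's LLM produces.

We will see that passing regions of this shape are the worst case, in every dimension.

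## 4 Model

We follow Cohen et al. (2025). A resume is a pair $(z,c)$ of style features $z\in\mathbb R^d$ and a vector $c$ of fundamental features. A candidate has a resume, a label $y\in\{0,1\}$ and a group $g\in\{P,U\}$. The group is independent of the resume and label, and both groups have positive probability. The Hirer has a non-decreasing scorer $s$ and a threshold $\tau$. All sets and maps are Borel.

Vectors are ordered coordinatewise. We write $a^\uparrow=\{z:z\ge a\}$, and $|E|$ for the volume of $E$. A set $S$ is an *upper set* if $a^\uparrow\subseteq S$ for all $a\in S$. The *passing set* $\{z:s(z,c)\ge\tau\}$ of a candidate is an upper set.

### 4.1 LLMs and Their Ranges

An LLM keeps $c$ and replaces $z$ by an independent draw from its *style law*. Group $g$ has an LLM $L_g$ with style law $\mu_g$, and we put $\mu=\mu_P$. We assume $L_U\preceq L_P$, meaning that $\mu_U(S)\le\mu(S)$ for all upper sets $S$. A candidate draws one rewrite and submits it if it scores strictly higher than the original. Otherwise the original is submitted.

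**Definition 4.1 (Style range).** A *style range* is a compact convex set $K\subset\mathbb R_+^d$ with non-empty interior, such that $0\le z'\le z\in K$ implies $z'\in K$. We assume that $\mu$ is supported on a style range $K$ and has a continuous positive density $f$ there.

The gauge $\varphi(z)=\inf\{r>0:z^+\in rK\}$ is convex, non-decreasing and positively homogeneous on $\mathbb R^d$. The *frontier* is $F=\{u\in\mathbb R_+^d:\varphi(u)=1\}$. Every $z$ with $\varphi(z)\le1$ lies below a point of $F$. The *cone measure* of $E\subseteq F$ is $V(E)=|\{ru:u\in E,\ 0\le r\le1\}|$. By scaling,
$$|\{ru:u\in E,\ r_1\le r\le r_2\}|=(r_2^d-r_1^d)\,V(E).\tag{1}$$
The LLM $L_0\preceq L_P$ always outputs style $0$. It represents having no LLM.

### 4.2 Hiring Schemes

The *traditional scheme* accepts a submission if it scores at least $\tau$. The *$n$-ticket scheme* also draws $n$ rewrites from a Hirer LLM $L_H$, and accepts if any version scores at least $\tau$. The case $n=1$ is the two-ticket scheme. Our lower bounds cover a much larger class.

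> **Definition 4.2 (Prompted scheme with $n$ rewrites).**
> 1. The Hirer knows $s$, $\tau$ and $\mu$. It observes the style and score of the submission, but not $c$, $g$ or $y$.
> 2. Up to $n$ times, it chooses any style $z\in\mathbb R^d$ and observes $s(z,c)$. The choices may be randomized and adaptive.
> 3. It accepts or rejects by any randomized rule.

**Definition 4.3 (Soundness).** A scheme is *sound* if, for all $s$ and $\tau$,

1. it accepts every submission that scores at least $\tau$; and
2. its false positive rate (FPR) is zero whenever that of the traditional scheme is zero.

These are the two guarantees that Cohen et al. obtain for $L_H\preceq L_P$.

**Definition 4.4 (Worst-case disparity).** Let $\Delta_{\rm TPR}={\rm TPR}_P-{\rm TPR}_U$ be the difference between the groups' true positive rates. The *worst-case disparity* of a scheme is the supremum of $|\Delta_{\rm TPR}|$ over scorers, thresholds, populations and $L_U\preceq L_P$. Let $\mathsf T_n(\mu)$ be its infimum over sound $n$-ticket schemes, where $L_H$ may depend on $\mu$ and $n$. Let $\mathsf D_n(\mu)$ be its infimum over all sound prompted schemes with $n$ rewrites.

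Every ticket scheme is a prompted scheme, so $\mathsf D_n\le\mathsf T_n$.

**Remark 1.** As in the original model, the Hirer learns about fundamental features only through scores. Showing it the submitted style only strengthens our lower bounds. If it sees scores alone, the candidates' tie-breaking rule is immaterial.

## 5 Disparities under a Dominated Hirer LLM

Let $L_H$ have style law $\nu$. Consider a candidate of group $g$ whose original resume fails and whose passing set is $S$. As Cohen et al. observe, independence of the draws gives the acceptance probability
$$1-(1-\mu_g(S))(1-\nu(S))^n.\tag{2}$$

**Lemma 5.1.** The $n$-ticket scheme has worst-case disparity at most $\sup_S\mu(S)(1-\nu(S))^n$, where $S$ ranges over upper sets. It is sound if $\nu(S)=0$ for every upper set with $\mu(S)=0$.

*Proof.* A resume that passes unchanged contributes no disparity. By (2), any other resume contributes $(\mu(S)-\mu_U(S))(1-\nu(S))^n$, where $0\le\mu_U(S)\le\mu(S)$. If the traditional FPR is zero, then almost every unqualified resume fails and has $\mu(S)=0$. For such a resume, (2) vanishes. ∎

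**Proposition 1.** If $L_H\preceq L_P$, the worst-case disparity of the $n$-ticket scheme is at least $b_n$. Equality holds for $L_H=L_P$.

*Proof.* Choose $r$ with $\mu\{\varphi\ge r\}=1/(n+1)$. Take $s(z,c)=\varphi(z)+c$, $\tau=1$ and $L_U=L_0$. Give qualified candidates the resume $(0,1-r)$, and unqualified candidates $(0,0)$. Then (2) gives $\Delta_{\rm TPR}\ge b_n$. For $L_H=L_P$, use Lemma 5.1 and $\max_p p(1-p)^n=b_n$. ∎

**Remark 2.** Cohen et al. prove convergence at a rate $k_x^n$ for each resume $x$. This gives no exponential rate for a population in which $\sup_xk_x=1$. For example, let $\mu$ be uniform, $L_H=L_P$, $L_U=L_0$, $s=\varphi(z)^d+c$ and $\tau=1$. Let qualified candidates have style $0$ and $c$ uniform on $(0,1)$. Then $\Delta_{\rm TPR}=\int_0^1c(1-c)^n\,dc=1/((n+1)(n+2))$ for every $n$.

## 6 Reducing Disparities Further: The Frontier LLM

Domination is not necessary for soundness. Any style strictly inside the frontier is safe.

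**Lemma 6.1.** Let $\nu$ be a probability measure on $F$. For $\eta\in(0,1)$, the LLM that outputs $(1-\eta)u$ with $u\sim\nu$ gives a sound scheme. Letting $\eta\to0$ yields
$$\mathsf T_n(\mu)\le\sup_S\mu(S)(1-\nu(S))^n,$$
where $S$ ranges over closed upper sets contained in $\mathbb R^d_+$.

For uniform $\mu$, the *frontier LLM* draws $Z\sim\mu$ and outputs $(1-\eta)Z/\varphi(Z)$. By (1), this is the case $\nu=V/|K|$. It does not depend on the scorer or the population. Its analysis rests on an isoperimetric inequality.

**Lemma 6.2.** Let $S\subseteq\mathbb R_+^d$ be a closed upper set. Let $B\subset\mathbb R_+^d$ be a convex body such that $(S\cap K)+tB\subseteq(1+t)K$ for all small $t>0$. Then
$$V(S\cap F)\ge|B|^{1/d}\,|S\cap K|^{1/\gamma}.$$

*Proof sketch.* Adding $tB$ never leaves $S$, so all the new volume lies in a thin shell beyond the frontier. The Brunn–Minkowski inequality bounds this volume from below. ∎

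Complete proofs of this and all remaining statements are in Appendix A.

**Theorem 1.** Let $\mu$ be uniform on any style range in $\mathbb R^d$. For every $n\ge1$,
$$\mathsf T_n(\mu)\le\max_{0\le h\le1}h^\gamma(1-h)^n\le C_d\,b_n\,n^{-1/(d-1)},\qquad C_d=\gamma^\gamma e^{1-\gamma}.$$
Here $C_d\le4/e$, and $C_d\to1$ as $d\to\infty$.

*Proof sketch.* Lemma 6.2 with $B=K$ gives $\mu(S)\le\nu(S)^\gamma$. Apply Lemma 6.1. ∎

## 7 Limits of Every Hiring Scheme

All lower bounds in this section use one scorer. For a finite list $A$ of points of $\mathbb R^d$, put
$$S_A=\{\varphi>1\}\cup\bigcup_{a\in A}a^\uparrow.$$
Fix a Borel isomorphism $x\mapsto A_x$ from $\mathbb R$ onto the space of finite lists. With two fundamental features, let $\tau=1$ and
$$s(z,c)=\begin{cases}0&\text{if }c_1+c_2<0,\\ \mathbf 1[z\in S_{A_{c_1}}]&\text{if }c_1+c_2=0,\\ 1&\text{if }c_1+c_2>0.\end{cases}\tag{3}$$
This scorer is non-decreasing, because each $S_A$ is an upper set and distinct comparable vectors $c$ have different sums. For each list $A$ there is a vector $c_A$ with passing set $S_A$. Since $\mu(S_\varnothing)=0$, the traditional scheme almost surely rejects a candidate with resume $(0,c_\varnothing)$. These will be our unqualified candidates.

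Fix a prompted scheme. Let $\alpha(A)$ be the probability that it accepts the submission $(0,c_A)$. Let $Q$ be the random set of styles $z$ with $\varphi(z)\le1$ that it requests on the submission $(0,c_\varnothing)$.

**Lemma 7.1.** If $0\notin S_A$, then $\alpha(A)\le\alpha(\varnothing)+\mathbb P(Q\cap S_A\ne\varnothing)$. If the scheme is also sound, its worst-case disparity is at least $\mu(S_A)\,\mathbb P(Q\cap S_A=\varnothing)$.

We therefore need a random passing set that the privileged LLM finds and the Hirer misses.

**Definition 7.1 (Cap system).** An *$(m,q)$-cap system*, where $q<1$, is a finite measure $\Lambda$ on $\mathbb R^d$ such that

1. $\Lambda\{a:a\le z\}\le1$ for every $z\in F$;
2. $\mu(a^\uparrow)\le q$ for $\Lambda$-almost every $a$; and
3. $\int\mu(a^\uparrow)\,d\Lambda(a)=m$.

**Lemma 7.2.** Let $\Lambda$ be an $(m,q)$-cap system and $\lambda>0$. Let $A$ list the points of a Poisson process of intensity $\lambda\Lambda$, independent of $Q$. Then $0\notin S_A$ almost surely, and
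$$\mathbb E\big[\mu(S_A)\,\mathbf 1[Q\cap S_A=\varnothing]\big]\ge e^{-n\lambda}(1-e^{-\lambda})(m-nq),\tag{4}$$
$$\mathbb P(Q\cap S_A\neq\varnothing)\le n\lambda,\qquad(1-e^{-\lambda})m\le\mathbb E\,\mu(S_A)\le\lambda m.\tag{5}$$
In particular, $\mathsf D_n(\mu)\ge b_n(m-nq)$.

### 7.1 A Matching Lower Bound

Let $\mu_d$ be uniform on the simplex $\{z\in\mathbb R^d_+:\sum_iz_i\le1\}$.

**Theorem 2.** There are constants $c_d\ge1/9$, with $c_d\to1$ as $d\to\infty$, such that for all $d\ge2$ and $n\ge1$,
$$\mathsf D_n(\mu_d)\ge c_d\,b_n\,n^{-1/(d-1)}.$$

*Proof sketch.* Spread the points $a$ over the whole hyperplane $\sum_i a_i=1-t$, allowing negative coordinates. Then every frontier style lies above the same mass, and no prompt is better than another. Each $a^\uparrow$ cuts a small simplex out of $K$. Seen from a uniform frontier point, its side is distributed as $\sum_i\min(Z_i,tZ_i')$, with $Z,Z'$ independent and uniform on $F$. This concentrates at $t/(1+t)$, uniformly in $t$. We set that value just below $n^{-1/(d-1)}$ and apply Lemma 7.2. ∎

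Theorems 1 and 2 immediately give the following.

**Corollary 1.** For all $d\ge2$ and $n\ge1$,
$$\tfrac1{36}\,n^{-d/(d-1)}\le\mathsf D_n(\mu_d)\le\mathsf T_n(\mu_d)\le\tfrac4{e^2}\,n^{-d/(d-1)}.$$
As $d\to\infty$, both quantities equal $(1+o(1))\,b_nn^{-1/(d-1)}$, uniformly in $n$. If $d/\log(n+1)\to\infty$, the $n$-ticket scheme with $L_H=L_P$ is therefore optimal for $\mu_d$ up to a factor $1+o(1)$.

For example, the two-ticket scheme with $L_H=L_P$ has worst-case disparity $b_1=1/4$. No sound use of one rewrite guarantees a smaller constant in all dimensions.

### 7.2 Giving Up Soundness

A Hirer might use a much stronger LLM and raise the threshold, ignore the submitted version, or tolerate some false positives. None of these changes improves the rate unless it also destroys accuracy.

**Theorem 3.** Let $\mu=\mu_d$, $L_U=L_0$, $n\ge1$ and $J\in(0,1]$, and let the scorer be (3). There is a population with the following properties.

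1. The traditional scheme has ${\rm FPR}=0$ and ${\rm TPR}_U=1/2$.
2. Every prompted scheme with $n$ rewrites and ${\rm TPR}_U-{\rm FPR}\ge J$ has
$$\Delta_{\rm TPR}\ge\frac J{12}\Big(\frac J{4n}\Big)^{d/(d-1)}.$$

The scheme need not be sound, and it may depend on the population.

*Proof sketch.* Half of the qualified candidates write a passing resume unaided, and their resumes are distributed exactly like successful privileged rewrites. An accurate Hirer must accept many of them. It then accepts the privileged rewrites too. ∎

## 8 The Best Hirer LLM for a General Style Density

Call $u\in F$ *regular* if $\varphi$ is differentiable at $u$ and all its partial derivatives there are positive. We say that the *features compete* if $V$-almost every point of $F$ is regular. This holds for the positive part of every $\ell_p$ ball with $1\le p<\infty$. It fails for a cube, where one ticket near the top corner makes the disparity arbitrarily small.

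For regular $u$, define $\rho(u)$, and then $\Omega$, by
$$\rho(u)=f(u)^{(d-1)/d}\Big(d!\prod_{i=1}^d\partial_i\varphi(u)\Big)^{1/d},\qquad\Omega=\int_F\rho\,dV.$$

**Theorem 4.** Fix a style law $\mu$ whose features compete. As $n\to\infty$,
$$\mathsf T_n(\mu)=(1+o(1))\Big(\frac{\gamma\,\Omega}{e\,n}\Big)^{\gamma}\qquad\text{and}\qquad\mathsf D_n(\mu)\ge(\kappa_d-o(1))\,\mathsf T_n(\mu).$$
Here $\kappa_d=(d-1)d^{-\gamma}/C_d$ is at least $e/16>1/6$, and tends to $1$ as $d\to\infty$.

*Proof sketch.* Split most of the frontier into nearly flat patches. On each patch, apply Lemma 6.2 with $B$ the simplex cut out by the tangent plane. This shows that tickets with density close to $\rho/\Omega$ serve all small passing sets. Caps of equal probability placed under the patches give both lower bounds. ∎

So the exponent $d/(d-1)$ is not special to the simplex or to uniform styles. The style law enters the leading term only through $\Omega$.

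## 9 Discussion

The number of style features determines how far the ticket scheme can be improved. With few competing features, the Hirer should sample near the frontier of the privileged LLM's range. This reduces the number of rewrites needed for disparity $\delta$ from order $1/\delta$ to order $\delta^{-(d-1)/d}$. With many features, the gain can vanish entirely. In the settings of Corollary 1 and Theorem 4, a fixed LLM and the original acceptance rule come within a constant factor of every sound scheme.

Our results have limits. The lower bounds are worst-case over monotone scorers, and a structured scorer, such as a linear one, may allow much more. The upper bounds assume that the Hirer knows the privileged style law and can produce styles near its frontier. Soundness concerns an FPR of exactly zero, and frontier tickets may amplify a small positive FPR. Finally, for fixed $d$ we determine the leading constant of $\mathsf T_n$, but that of $\mathsf D_n$ only up to the factor $\kappa_d$.

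## 10 Impact Statement

This work is mathematical and does not evaluate a deployed system. It shows that, with a limited number of rewrites, an employer cannot in general remove the advantage of better LLM access while staying accurate. Rewriting should therefore not be taken as a certificate of fairness.

## Appendix A: Complete Proofs

We use two classical results.

- **Brunn–Minkowski** (Gardner, 2002). For non-empty compact $E,B\subset\mathbb R^d$, we have $|E+B|^{1/d}\ge|E|^{1/d}+|B|^{1/d}$.
- **Convex functions** (Rockafellar, 1970, Theorem 25.5 and Corollary 24.5.1). A finite convex function on $\mathbb R^d$ is differentiable almost everywhere. If it is differentiable at $u$, then for every $\eta>0$, all its subgradients at points sufficiently near $u$ lie within $\eta$ of its gradient at $u$.

### A.1 Proof of Lemma 6.1

Let $\nu_\eta$ be the law of $(1-\eta)u$. If an upper set $S$ contains $(1-\eta)u$ for some $u\in F$, it contains $(1-\eta)u+\eta K$. This is a subset of $K$ of positive volume, so $\mu(S)>0$. By Lemma 5.1 the scheme is sound.

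Let $M$ be the supremum in the statement, and let $S$ be any upper set. For compact $E\subseteq S\cap K$, the set $E+\mathbb R_+^d$ is a closed upper subset of $S\cap\mathbb R_+^d$. Hence $\mu(E)(1-\nu(S))^n\le M$. By inner regularity, $\mu(S)(1-\nu(S))^n\le M$.

Apply this to $S'=S/(1-\eta)$. We have $\nu(S')=\nu_\eta(S)$. Also $\mu(S)\le\mu(S')+\omega(\eta)$, where $\omega(\eta)$ is the total variation distance between $Z\sim\mu$ and $(1-\eta)Z$. So the worst-case disparity is at most $M+\omega(\eta)$. Dilation is continuous in $L^1$, so $\omega(\eta)\to0$. ∎

### A.2 Proof of Lemma 6.2

Put $E=S\cap K$, which we may assume non-empty, and $F_t=\{u\in F:(1+t)u\in S\}$. For small $t$ we have $E+tB\subseteq S\cap(1+t)K$. A point of this set outside $E$ has the form $ru$ with $u\in F$ and $1<r\le1+t$. Since $S$ is an upper set, $u\in F_t$. By (1),
$$|E+tB|\le|E|+((1+t)^d-1)V(F_t).$$
By Brunn–Minkowski,
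$$|E+tB|\ge(|E|^{1/d}+t|B|^{1/d})^d\ge|E|+dt\,|B|^{1/d}|E|^{1/\gamma}.$$
Because $S$ is closed, $F_t$ decreases to $S\cap F$ as $t\downarrow0$. Subtract $|E|$, divide by $dt$ and take the limit. ∎

### A.3 Proof of Theorem 1

By convexity $K+tK=(1+t)K$, so Lemma 6.2 applies with $B=K$. For $\nu=V/|K|$ it gives $\nu(S)\ge\mu(S)^{1/\gamma}$. Lemma 6.1 yields the first inequality.

For $x\ge1$, let
$$\ell(x)=\ln\max_hh^x(1-h)^n=\ln\frac{x^xn^n}{(n+x)^{n+x}}.$$
Then $\ell(1)=\ln b_n$ and $\ell'(x)=\ln\frac x{n+x}\le\ln x-\ln n$. Integrating over $[1,\gamma]$ gives the second inequality, with $\ln C_d=\int_1^\gamma\ln x\,dx$. The claims about $C_d$ follow from $\gamma\le2$ and $\gamma\to1$. ∎

### A.4 Proof of Lemma 7.1

Run the scheme on $(0,c_\varnothing)$ and on $(0,c_A)$ with the same randomness. Both submissions have style $0$ and score $0$. A request with $\varphi(z)>1$ returns $1$ in both runs. A request with $\varphi(z)\le1$ returns $0$ in both runs unless $z\in S_A$. So the runs coincide when $Q\cap S_A=\varnothing$, which proves the first claim.

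For the second claim, let $L_U=L_0$. Give all qualified candidates the resume $(0,c_A)$ and all unqualified candidates $(0,c_\varnothing)$. The traditional FPR is zero, so soundness forces $\alpha(\varnothing)=0$. With $p=\mu(S_A)$, the first soundness condition gives ${\rm TPR}_P=p+(1-p)\alpha(A)$, while ${\rm TPR}_U=\alpha(A)$. Hence
$$\Delta_{\rm TPR}=p(1-\alpha(A))\ge p\,\mathbb P(Q\cap S_A=\varnothing).\qquad∎$$

### A.5 Proof of Lemma 7.2

A point $a\le0$ has $\mu(a^\uparrow)=1>q$, so $0\notin S_A$ almost surely. Condition 1 of Definition 7.1 extends to every $z$ with $\varphi(z)\le1$, since such a point lies below a point of $F$.

Condition on $Q$, and let $H=\{a:a\le z\text{ for some }z\in Q\}$. Then $\Lambda(H)\le n$. The set $Q$ misses $S_A$ exactly when $A$ has no point in $H$. This proves the first part of (5).

For $x\in K$, put $\psi(x)=\Lambda(\{a:a\le x\}\setminus H)\in[0,1]$. A Poisson process is independent on disjoint sets, so
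$$\mathbb P(Q\cap S_A=\varnothing,\ x\in S_A\mid Q)=e^{-\lambda\Lambda(H)}(1-e^{-\lambda\psi(x)})\ge e^{-n\lambda}(1-e^{-\lambda})\psi(x).$$
The inequality uses concavity of $v\mapsto1-e^{-\lambda v}$ on $[0,1]$. By Fubini's theorem,
$$\int\psi\,d\mu=m-\int_H\mu(a^\uparrow)\,d\Lambda(a)\ge m-nq.$$
This proves (4).

For the rest of (5), we have $\mathbb P(x\in S_A)=1-e^{-\lambda v}$ with $v=\Lambda\{a:a\le x\}\in[0,1]$. This lies between $(1-e^{-\lambda})v$ and $\lambda v$. Integrate over $x\sim\mu$.

Finally, take $e^{-\lambda}=n/(n+1)$ in (4), and average the bound of Lemma 7.1 over $A$. This gives $\mathsf D_n\ge b_n(m-nq)$. ∎

### A.6 Proof of Theorem 2

**The cap system.** Here $F=\{z\ge0:\sum_iz_i=1\}$. Let $\sigma$ be the uniform probability measure on $F$, and fix $t>0$ and $w\in(0,1)$.

For $z\in F$, the points of the hyperplane $\{\sum_ia_i=1-t\}$ that lie below $z$ form the set $z-tF$. These sets are translates of one another. Let $\Lambda_t$ be Lebesgue measure on the hyperplane, scaled to give each of them mass $1$.

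Put $W(a)=(1-\sum_ia_i^+)^+$. If $W(a)>0$, then $a^\uparrow\cap K=a^++W(a)K$ and $a^\uparrow\cap F=a^++W(a)F$. If $W(a)=0$, these intersections contain at most one point. In both cases,
$$\mu_d(a^\uparrow)=W(a)^d,\qquad\sigma(a^\uparrow)=W(a)^{d-1}.$$
Let $\Lambda$ be the restriction of $\Lambda_t$ to $\{0<W\le w\}$. It is supported in the bounded set $F-tF$, so it is finite. It is a cap system with $q=w^d$.

Let $Z,Z'\sim\sigma$ be independent, and put
$$W_t=W(Z-tZ')=\sum_{i=1}^d\min(Z_i,tZ_i').$$
Using $\mu_d(a^\uparrow)=W(a)\sigma(a^\uparrow)$ and Fubini's theorem,
$$m=\int_F\int_{z-tF}W(a)\,\mathbf 1[W(a)\le w]\,d\Lambda_t(a)\,d\sigma(z)=\mathbb E\big[W_t\,\mathbf 1[W_t\le w]\big].\tag{6}$$

**Every dimension.** Take $t=w$. Then $w\sum_i\min(Z_i,Z_i')\le W_t\le w$. Since $\mathbb P(Z_i>x)=(1-x)^{d-1}$, we have $\mathbb E\min(Z_i,Z_i')=1/(2d-1)$. Thus
$$m\ge\frac{d}{2d-1}\,w\ge\frac w2.\tag{7}$$
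Choose $w=((2d-1)n)^{-1/(d-1)}$. As $2d-1\le3^{d-1}$,
$$m-nq\ge\frac{d-1}{2d-1}\,w\ge\frac19\,n^{-1/(d-1)}.$$

**Large dimension.** Fix $\varepsilon\in(0,1/4)$, and take
$$w=(\varepsilon/n)^{1/(d-1)},\qquad v=(1-\varepsilon)w,\qquad t=\frac v{1-v}.$$
Write $Z_i=X_i/X$ and $Z_i'=Y_i/Y$, where the $X_i$ and $Y_i$ are independent standard exponential variables with sums $X$ and $Y$. The variables $\min(X_i,tY_i)$ are independent and exponential with mean $t/(1+t)=v$. So their sum is $vG$, where $G$, like $X$ and $Y$, is a sum of $d$ independent standard exponentials. Moreover,
$$\frac G{\max(X,Y)}\le\frac{W_t}v\le\frac G{\min(X,Y)}.$$
Each of $G/d$, $X/d$ and $Y/d$ has mean $1$ and variance $1/d$. By Chebyshev's inequality and a union bound, there is $d_0(\varepsilon)$, independent of $n$, such that for $d\ge d_0(\varepsilon)$,
$$\mathbb P\big((1-\varepsilon)v\le W_t\le w\big)\ge1-\varepsilon.$$
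By (6), $m\ge(1-\varepsilon)^3w$. Also $nq=\varepsilon w$. Hence
$$m-nq\ge(1-4\varepsilon)\,\varepsilon^{1/(d-1)}\,n^{-1/(d-1)}.$$

**Conclusion.** Let $c_d=\inf_{n\ge1}\mathsf D_n(\mu_d)\,n^{1/(d-1)}/b_n$. By Lemma 7.2, $c_d\ge1/9$ and $\liminf_dc_d\ge1-4\varepsilon$ for every $\varepsilon$. By Theorem 1, $c_d\le C_d\to1$. So $c_d\to1$. ∎

### A.7 Proof of Theorem 3

Use the cap system of A.6 with $t=w=(J/(4n))^{1/(d-1)}$, and put $\lambda=J/(6n)$. By (7),
$$\frac{nq}m\le\frac J2,\qquad(2n+1)\lambda\le\frac J2.\tag{8}$$
Let $A$ be as in Lemma 7.2, and let $Z\sim\mu_d$ be independent of it. Put $p_A=\mu_d(S_A)$ and $\bar p=\mathbb E\,p_A$.

**The population.** Both labels have probability $1/2$. Unqualified candidates have the resume $(0,c_\varnothing)$. Half of the qualified candidates are *plain*, with resume $(0,c_A)$. The other half are *polished*, with resume distributed as $(Z,c_A)$ conditioned on $Z\in S_A$. The first claim is immediate.

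**The rates.** Fix a scheme, and let $\beta$ be the probability that it accepts a random polished resume. Unqualified and polished candidates of both groups almost surely submit their originals, as do plain candidates of group $U$. A plain candidate of group $P$ submits a rewrite with probability $\bar p$. Given that this happens, the submission has exactly the polished law. Therefore
$${\rm FPR}=\alpha(\varnothing),\qquad2\,{\rm TPR}_U=\mathbb E\,\alpha(A)+\beta,\qquad2\Delta_{\rm TPR}=\bar p\beta-\mathbb E[p_A\alpha(A)].$$

Lemma 7.1 and (5) give $\mathbb E\,\alpha(A)\le{\rm FPR}+n\lambda$. So
$$\beta\ge2\,{\rm TPR}_U-{\rm FPR}-n\lambda.$$
Next, use (4) together with $1-e^{-\lambda}\ge\lambda e^{-\lambda}$ and $\lambda m\ge\bar p$:
$$\mathbb E\big[p_A\mathbf 1[Q\cap S_A=\varnothing]\big]\ge\bar p\,e^{-(n+1)\lambda}\Big(1-\frac{nq}m\Big)\ge\bar p\Big(1-(n+1)\lambda-\frac{nq}m\Big).$$
Lemma 7.1 then gives
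$$\mathbb E[p_A\alpha(A)]\le\bar p\Big({\rm FPR}+(n+1)\lambda+\frac{nq}m\Big).$$
Combining these bounds with (8),
$$2\Delta_{\rm TPR}\ge\bar p\Big(2({\rm TPR}_U-{\rm FPR})-(2n+1)\lambda-\frac{nq}m\Big)\ge\bar pJ.$$
Finally, (5) and (7) give $\bar p\ge\frac\lambda2\cdot\frac w2=\frac16\big(\frac J{4n}\big)^\gamma$. ∎

### A.8 Proof of Theorem 4

For regular $u$, let $\Sigma_u=\{v\ge0:\nabla\varphi(u)\cdot v\le1\}$. Its volume is $1/(d!\prod_i\partial_i\varphi(u))$, so $\rho(u)=f(u)^{1/\gamma}|\Sigma_u|^{-1/d}$. Convexity and homogeneity give $\nabla\varphi(u)\cdot v\le\varphi(v)$, so $K\subseteq\Sigma_u$. Thus $\rho$ is bounded and $0<\Omega<\infty$.

**Step 1: Patches.** Fix a small $\varepsilon>0$. Each regular point $u$ is the center of an open ball $N$ with two properties:

- Every subgradient of $\varphi$ at a point of $N$ is coordinatewise within a factor $1+\varepsilon$ of $\nabla\varphi(u)$.
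- On $N\cap K$, the density $f$ is within a factor $1+\varepsilon$ of $f(u)$.

Countably many of these balls cover the regular points. By inner regularity, we can choose finitely many balls $N_j$, with centers $u_j$, and disjoint compact sets $P_j\subset N_j$ of regular points, such that $F_0=F\setminus\bigcup_jP_j$ has $V(F_0)\le\varepsilon$.

Write $\xi_j,f_j,\Sigma_j,\rho_j$ for $\nabla\varphi(u_j),f(u_j),\Sigma_{u_j},\rho(u_j)$. On $P_j$, the function $\rho$ is within a factor $(1+\varepsilon)^2$ of $\rho_j$. Hence
$$\sum_j\rho_jV(P_j)=\Omega+O(\varepsilon).\tag{9}$$
Here and below, constants in $O(\cdot)$ depend only on $\mu$. For $v\ge0$, the subgradient inequality gives
$$\varphi(z+v)\ge\varphi(z)+\frac{\xi_j\cdot v}{1+\varepsilon}\quad\text{if }z\in N_j,\tag{10}$$
$$\varphi(z+v)\le\varphi(z)+(1+\varepsilon)\,\xi_j\cdot v\quad\text{if }z+v\in N_j.\tag{11}$$

For $\theta\in(0,1)$, define the compact sets
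$$R_j=\{z\in K:z\ge(1-\theta)u\text{ for some }u\in P_j\}\supseteq P_j.$$
For small $\theta$, the points $(1-\theta)u$ lie in $N_j$, and (10) gives $\xi_j\cdot(z-(1-\theta)u)\le(1+\varepsilon)\theta$. As $\xi_j$ has positive coordinates, the largest distance from a point of $R_j$ to $P_j$ tends to $0$ with $\theta$. Fix $\theta$ so that the $R_j$ are disjoint and $R_j\subset N_j$. Then $(R_j\cap F)\setminus P_j\subseteq F_0$.

**Step 2: The upper bound.** Put $k=(|K|\min_Kf)^{-1/d}$ and $p_0=(\theta/k)^d$. Define a measure on $F$ by
$$\tilde\nu=(1+\varepsilon)^2\sum_j\rho_j\,V|_{R_j\cap F}+dk\,(\max_Kf)\,V|_{F_0}.$$
By (9), its total mass is $\Omega_\varepsilon=\Omega+O(\varepsilon)$. We claim that every closed upper set $S\subseteq\mathbb R_+^d$, with $p=\mu(S)$, satisfies
$$\tilde\nu(S)\ge\min(p,p_0)^{1/\gamma}.\tag{12}$$
If $p>p_0$, replace $S$ by a subset $S\cap\{\varphi\ge r\}$ of measure $p_0$. So we may assume $0<p\le p_0$.

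If $z\in S\cap K$, then $z+(1-\varphi(z))K\subseteq S\cap K$. Comparing measures gives
$$1-\varphi(z)\le kp^{1/d}\le\theta.\tag{13}$$
Partition $S\cap K$ into sets $E_j$, where $z/\varphi(z)\in P_j$, and a remainder $E_0$, where $z/\varphi(z)\in F_0$.

For $j\ge1$, the set $E_j$ is compact. So $S_j=E_j+\mathbb R_+^d$ is a closed upper subset of $S$. By (13), $E_j\subseteq S_j\cap K\subseteq R_j$. Since $R_j$ is a compact subset of the open ball $N_j$, inequality (11) shows that Lemma 6.2 applies to $S_j$ with $B=\Sigma_j/(1+\varepsilon)$. Therefore
$$(1+\varepsilon)^2\rho_j\,V(S\cap R_j\cap F)\ge(1+\varepsilon)(f_j|E_j|)^{1/\gamma}\ge\mu(E_j)^{1/\gamma}\ge\mu(E_j)\,p^{-1/d}.$$

For $z\in E_0$, we have $z/\varphi(z)\in S\cap F_0$. By (1) and (13), $|E_0|\le dkp^{1/d}V(S\cap F_0)$. Therefore
$$dk\,(\max_Kf)\,V(S\cap F_0)\ge\mu(E_0)\,p^{-1/d}.$$
Summing these inequalities gives $\tilde\nu(S)\ge p^{1-1/d}$, which is (12).

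Apply Lemma 6.1 to $\nu=\tilde\nu/\Omega_\varepsilon$. Since $\max_{h\ge0}h^\gamma e^{-nh}=(\gamma/(en))^\gamma$,
$$\mathsf T_n(\mu)\le\max\Big\{\Big(\frac{\gamma\Omega_\varepsilon}{en}\Big)^\gamma,\ \exp\big(-np_0^{1/\gamma}/\Omega_\varepsilon\big)\Big\}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\limsup_n n^\gamma\,\mathsf T_n\le(\gamma\Omega/e)^\gamma$.

**Step 3: A cap system.** Put $\zeta=\sqrt\varepsilon$, and let $x>0$ be sufficiently small in terms of the patches. Define $\theta_j$ by $f_j|\Sigma_j|\theta_j^d=x$, and let
$$G_j=\{ru:u\in P_j,\ \theta_j\le1-r\le(1+\zeta)\theta_j\}.$$
For $a\in G_j$ we have $a^\uparrow\cap K\subseteq R_j$. By (10) and (11),
$$a+\frac{\theta_j}{1+\varepsilon}\Sigma_j\ \subseteq\ a^\uparrow\cap K\ \subseteq\ a+(1+\varepsilon)(1+\zeta)\theta_j\Sigma_j.$$
It follows that
$$\mu(a^\uparrow)=(1+O(\zeta))\,x.\tag{14}$$

The $R_j$ are disjoint, so a point $z\in F$ lies above points of at most one $G_j$. If $a\in G_j$ and $v=z-a\ge0$, then (10) and (11) give
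$$\frac{\theta_j}{1+\varepsilon}\le\xi_j\cdot v\le(1+\varepsilon)(1+\zeta)\theta_j.$$
The vectors $v\geq0$ satisfying these bounds have total volume $\chi\,\theta_j^d|\Sigma_j|$, where
$$\chi=(1+\varepsilon)^d(1+\zeta)^d-(1+\varepsilon)^{-d}=d\zeta\,(1+O(\zeta)).$$
Let $\Lambda$ have density $1/(\chi\theta_j^d|\Sigma_j|)$ on each $G_j$, and zero elsewhere. Then $\Lambda\{a:a\le z\}\le1$ for all $z\in F$.

By (1), $|G_j|=(1+O(\zeta))\,d\zeta\theta_jV(P_j)$ for small $x$. Also $\theta_j^{d-1}|\Sigma_j|=x^{1/\gamma}/\rho_j$. With (9), this gives
$$\Lambda(\mathbb R^d)=(1+O(\zeta))\,\Omega\,x^{-1/\gamma}.\tag{15}$$

**Step 4: The lower bound for ticket schemes.** Let $\nu$ be the style law of a sound ticket scheme. Soundness for the unqualified resume $(0,c_\varnothing)$ forces $\nu\{\varphi>1\}=0$. By Fubini's theorem, $\int\nu(a^\uparrow)\,d\Lambda(a)\le1$. So some $a\in\bigcup_jG_j$ has $\nu(a^\uparrow)\le1/\Lambda(\mathbb R^d)$.

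Take $x=(\gamma\Omega/n)^\gamma$ with $n$ large. By (15), $\nu(a^\uparrow)\le(1+O(\zeta))\gamma/n$. Give qualified candidates the resume $(0,c_{\{a\}})$, and let $L_U=L_0$. By (2) and (14),
$$\Delta_{\rm TPR}=\mu(a^\uparrow)(1-\nu(a^\uparrow))^n\ge(1-O(\zeta))\Big(\frac{\gamma\Omega}{en}\Big)^\gamma.$$
The required size of $n$ does not depend on $\nu$. Letting $\varepsilon\to0$ and using Step 2 proves the formula for $\mathsf T_n$.

**Step 5: The lower bound for all sound schemes.** Take $x=(\Omega/(dn))^\gamma$ with $n$ large. By (14) and (15), $\Lambda$ is a cap system with $q=(1+O(\zeta))x$ and $m=(1+O(\zeta))dnx$. Lemma 7.2 gives
$$\mathsf D_n(\mu)\ge(1-O(\zeta))\,nb_n\,(d-1)\Big(\frac\Omega{dn}\Big)^\gamma.$$
Since $nb_n\to1/e$, letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$\liminf_{n\to\infty}\frac{\mathsf D_n(\mu)}{\mathsf T_n(\mu)}\ge\frac{(d-1)d^{-\gamma}}{\gamma^\gamma e^{1-\gamma}}=\kappa_d.$$
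The numerator equals $(1-1/d)\,d^{-1/(d-1)}$, which is at least $1/4$ and tends to $1$. The denominator is $C_d$, which is at most $4/e$ and tends to $1$. ∎
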